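# What Terminal Ingredients Can Achieve in Economic Model Predictive Control with a Finite Forecast

Claude

*Autonomous unpublished manuscript*

**Abstract.** Terminal ingredients generated online from a policy can make economic model predictive control (MPC) perform at least as well as that policy. This work asks how close to optimal MPC can come when they may be generated by any rule. We consider undiscounted time-varying problems whose data are known exactly over the prediction horizon and not beyond it. We assume finite-time controllability, with a steering cost that is Lipschitz in a bounded metric. The best worst-case gap in average cost then vanishes with the horizon if and only if the state space is totally bounded in this metric. The horizon needed for a gap $\varepsilon$ by deterministic rules is a packing number of the state space, up to a factor of order $1/\varepsilon$ and constant changes of scale. The upper bound needs no dissipativity, turnpike property or convexity. For deterministic rules, the required horizon is exponential in the state dimension even for linear programs. In a scalar example with a fixed actuation charge, no terminal ingredients at any horizon actuate less often than a one-step policy. These obstructions disappear when enough of the forecast is kept outside the horizon.

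## I. Introduction

Economic model predictive control (MPC) repeatedly minimizes an operating cost over a finite window and applies the first input of the resulting plan. Everything after the window is represented by a terminal cost and a terminal constraint. Much of the theory therefore concerns how to choose these two ingredients.

Established designs certify performance relative to a reference. This reference is a steady state in [1], a steady state selected online in [2], and a time-varying trajectory in [3]. Msaad and McAllister [4] replace it by a suboptimal policy. Their policy-guided MPC (PG-MPC) uses the policy to move the center of the terminal ingredients, and its cost is bounded in terms of the cost of the policy. More general terminal costs and stability are treated in [5]. Neither work bounds the distance from the optimum, and [4] proposes adding further information to the terminal cost.

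Guarantees relative to the optimum usually rest on more structure, such as the time-varying turnpike properties in [6]. Without such structure, MPC with no terminal ingredients can fail at arbitrarily long horizons. Müller and Grüne [7] show this for periodic operation, and Lin *et al.* [8] for convex load balancing in high dimension. Known remedies apply several inputs of each plan [7], average several plans [8], or reweight the stage costs [9].

These failures concern particular terminal ingredients. They leave open whether better ones, obtained from a policy, from learning or from past data, would always suffice. For a known time-invariant problem, an optimal relative value function is a perfect terminal cost whenever it exists. We study the situation of the energy example in [4], where the data vary in time and are known only over the horizon. Throughout, costs are undiscounted, forecasts are exact, and the system is controllable in the sense of Assumption 1.

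We make three contributions. First, we give a rule for the PG-MPC center that is near-optimal at long horizons, for arbitrary data, whenever the state space is totally bounded in the metric of Assumption 1 (Theorem 1). Second, we prove worst-case lower bounds for all rules that generate terminal ingredients (Theorem 3). Total boundedness turns out to be necessary. For a Euclidean metric in dimension $n$, the best deterministic rule needs a horizon of order between $\varepsilon^{-n}$ and $\varepsilon^{-n-1}$ to reach accuracy $\varepsilon$. For deterministic rules, exponential growth in $n$ persists in linear programs with many inputs (Theorem 4). Third, we quantify the value of forecast lying beyond the horizon. With $R$ such steps, the gap is $O(1/R)$ in any dimension (Theorem 2). In a scalar example with random data, the least actuation frequency is exactly $1/(R+2)$, whatever the horizon (Theorem 5).

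## II. Terminal Designs

### A. Problem Formulation

Let
$$x(t+1)=f_t(x(t),u(t)),\qquad x(t)\in\mathbb X,\quad u(t)\in\mathbb U,$$
with stage costs $\ell_t\ge0$. We call $(f_t,\ell_t)$ the *data* of index $t$. A *problem* consists of the constraint sets, a data sequence and an initial state $x(0)$. We write $\mathbb I_a^b=\{a,\dots,b\}$ and $r_+=\max\{r,0\}$.

Let $D_{s,t}(x,y)$ be the infimal cost of an admissible trajectory from $x$ at time $s$ to $y$ at time $t$, with value $+\infty$ if there is none. A trajectory attaining it is called *cheapest*. For $s\le m\le t$,
$$D_{s,t}(x,y)=\inf_z\,[D_{s,m}(x,z)+D_{m,t}(z,y)].\tag{1}$$

**Assumption 1 (Controllability).** Every finite $D_{s,t}(x,y)$ is attained. There are an integer $M\ge1$ and a metric $d$ on $\mathbb X$ with diameter $B<\infty$ such that, for $t-s=M$, the functions $D_{s,t}$ are uniformly bounded and
$$|D_{s,t}(x,y)-D_{s,t}(x',y')|\le d(x,x')+d(y,y').\tag{2}$$

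Splitting off the first or last $M$ steps in (1) shows that $D_{s,t}$ is finite and satisfies (2) whenever $t-s\ge M$. If any two states can be joined in $M$ steps at cost at most $B$, then (2) holds for the *discrete metric*, in which distinct states have distance $B$. If the steering cost is also uniformly Lipschitz, we may take $d(x,x')=L|x-x'|$.

The *packing number* $K(\delta)$ is the supremum of the cardinalities of subsets of $\mathbb X$ whose pairwise distances exceed $\delta$. When it is finite, a largest such subset has a point within $\delta$ of every state. The space is *totally bounded* if $K(\delta)<\infty$ for all $\delta>0$.

Let $J_T$ be the closed-loop cost of the first $T$ steps. Let $J_T^*=\inf_yD_{0,T}(x(0),y)$ be the optimal cost with all data known in advance. The *gap* is
$$\Gamma:=\limsup_{T\to\infty}\,(J_T-J_T^*)/T.$$
The *expected gap* is defined with $\mathbb E[J_T-J_T^*]$ in the numerator. Since $J_T$ is nondecreasing and $J_T^*$ has bounded increments, it suffices to evaluate these limits along the multiples of any fixed integer.

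### B. Available policy

A guiding policy is a constraint-satisfying feedback whose action at time $t$ uses data of index at most $t$. We denote its trajectory from $x(0)$ by $\bar x(t)$ and its cost over the first $T$ steps by $\bar J_T$. No assumption is made on its quality.

### C. Terminal design framework

**Definition 1 (Terminal design).** A terminal design with horizon $N$ and reserve $R\ge0$ knows at time $t$ the past states and the data of index at most $t+N+R-1$. From this information it selects a function $V_{f,t}:\mathbb X\to\mathbb R\cup\{+\infty\}$ and a *plan*. The plan is an admissible trajectory from $x(t)$ that minimizes, with finite value,
$$\sum_{k=t}^{t+N-1}\ell_k(x_k,u_k)+V_{f,t}(x_{t+N}).$$
The first input of the plan is applied. A randomized design may also use a random seed independent of the data. Selections are measurable whenever probabilities are involved. Unless stated otherwise, $R=0$.

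Infinite values of $V_{f,t}$ encode terminal constraints. A design has unlimited memory and computing power, and it breaks ties as it wishes.

Every plan is a cheapest trajectory between its endpoints, since otherwise it could be improved without changing the terminal cost. This is the only property of plans used in our lower bounds. Conversely, every cheapest $N$-step trajectory is a plan for a terminal equality constraint $x_{t+N}=x_f(t)$. A terminal design is thus PG-MPC with terminal radius zero and an arbitrary rule for the center $x_f(t)$.

The center rule of [4] need not improve on its policy. Take $x^+=u\in[0,1]$, $\ell_t=(1-2^{-t-1})|u-x|$, $x(0)=0$, the policy $u=1-x$, and the terminal cost $\rho|x-x_f|$ with $\rho\ge1$. Moving early is cheapest, so each plan jumps to the center at once. The center alternates between $0$ and $1$. At every horizon the average cost is $1$, as for the policy, while the optimum is $0$.

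## III. Closed-loop guarantees

Fix $N\ge2M$ and $\delta>0$ with $K(\delta)<\infty$, and set $H=N-M$. At time $t$, let $m$ be the first multiple of $H$ greater than $t$. Choose as center $x_f(t)$ any point $y$ at which
$$D_{t,t+N}(x(t),y)-D_{m,t+N}(\bar x(m),y)\tag{3}$$
is within $\delta$ of its infimum, and impose the terminal equality constraint. Both terms are finite because $t+N-m\ge M$, so the problem is always feasible.

The rule credits each terminal state with the cost of reaching it from the state of the policy at time $m$. Such arrival costs are known as required supplies in dissipativity theory [10] and as work functions in online optimization [11]. The counting argument below adapts the idea of learning real-time search [12], where wasted moves are charged to increases of a bounded lower estimate.

### A. Cost decrease inequality

Fix a positive multiple $m$ of $H$ and let $s=m-H$. For $t\in\mathbb I_s^m$, define
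$$G_t(z):=\inf_y\,[D_{m,t+N}(z,y)-D_{m,t+N}(\bar x(m),y)],$$
$$\Phi_t:=\inf_z\,[D_{t,m}(x(t),z)+G_t(z)].$$
By (1), $\Phi_t$ is the infimum of (3) when $t<m$.

**Lemma 1.** Under Assumption 1, each $G_t$ is 1-Lipschitz, $G_t(\bar x(m))=0$, $|G_t|\le B$, and $G_{t+1}\ge G_t$.

*Proof.* The first three properties follow from the definition and (2). For the last, take a cheapest trajectory from $z$ at time $m$ to any $y'$ at time $t+N+1$. Let $y$ be its state at time $t+N$ and $c$ the cost of its last step. Then
$$D_{m,t+N+1}(z,y')=D_{m,t+N}(z,y)+c,$$
$$D_{m,t+N+1}(\bar x(m),y')\le D_{m,t+N}(\bar x(m),y)+c.$$
The difference of the left sides is therefore at least $G_t(z)$. Take the infimum over $y'$. ∎

Let $S$ be a set of $K(\delta)$ states that has a point within $\delta$ of every state. Define the shifted cost
$$\bar V_t:=\Phi_t-\sum_{z\in S}G_t(z).$$

**Lemma 2 (Cost decrease inequality).** Under Assumption 1, for $t\in\mathbb I_s^{m-1}$,
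$$\bar V_{t+1}\le\bar V_t-\ell_t(x(t),u(t))+3\delta.$$

*Proof.* Let $z_t$ be the state at time $m$ of the plan computed at time $t$. By the choice of the center,
$$\ell_t(x(t),u(t))+D_{t+1,m}(x(t+1),z_t)+G_t(z_t)\le\Phi_t+\delta.$$
Using $z_t$ as a candidate in $\Phi_{t+1}$ gives
$$\Phi_{t+1}\le\Phi_t-\ell_t(x(t),u(t))+\delta+(G_{t+1}-G_t)(z_t).$$
By Lemma 1, $G_{t+1}-G_t$ is nonnegative and 2-Lipschitz. Its value at $z_t$ is thus at most $2\delta+\sum_{z\in S}(G_{t+1}-G_t)(z)$. ∎

### B. Performance bounds

**Theorem 1 (Near-optimal center rule).** Let Assumption 1 hold, with $N\ge2M$ and $K(\delta)<\infty$. For any guiding policy, the rule (3) satisfies
$$\frac{J_T-J_T^*}{T}\le3\delta+\frac{10BK(\delta)}{N}$$
for every positive multiple $T$ of $H$. The same bound holds for $\Gamma$.

*Proof.* Summing Lemma 2 and using $|G_t|\le B$, we obtain
$$J_m-J_s\le\Phi_s-\Phi_m+2BK(\delta)+3\delta H.$$
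Here $\Phi_m=G_m(x(m))\ge-B$ and $\Phi_s\le D_{s,m}(x(s),\bar x(m))$. Since $H\ge M$, (2) bounds the last quantity by $2B$ plus the cost of any admissible trajectory between times $s$ and $m$. Summing over the blocks gives
$$J_T-J_T^*\le3\delta T+(2K(\delta)+3)BT/H.$$
Finally, $H\ge N/2$ and $K(\delta)\ge1$. ∎

Theorem 1 establishes what is attainable. Evaluating (3) is in general a nonconvex global problem, and we do not claim that this rule retains the exact policy bound of [4].

A reserve permits a simpler rule that does retain it. Let $\tilde x$ be a trajectory that joins the states of the policy at consecutive multiples of $R+1$ by cheapest trajectories. Use the terminal equality constraint with $x_f(t)=\tilde x(t+N)$. This center needs only data of index at most $t+N+R-1$. The next result combines the warm start of [4] with the familiar comparison of fixed blocks, as in [8], [13].

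**Theorem 2 (Performance with a reserve).** Let Assumption 1 hold, with $N\ge1$ and $R+1\ge M$. This design is feasible at all times and satisfies
$$J_T\le\bar J_{T+N+R}\quad\text{for all }T,\qquad\Gamma\le\frac{2B}{R+1}.$$

*Proof.* Let $\tilde J_T$ be the cost of $\tilde x$ over $T$ steps. We claim that
$$J_t+D_{t,t+N}(x(t),\tilde x(t+N))\le\tilde J_{t+N}.$$
At $t=0$, the trajectory $\tilde x$ is a candidate. For the induction step, shift the plan and append the next step of $\tilde x$. This also proves feasibility.

Let $T'$ be the first multiple of $R+1$ with $T'\ge T+N$. Then $J_T\le\tilde J_{T'}\le\bar J_{T'}\le\bar J_{T+N+R}$. Applying (2) to each block gives $\tilde J_{T'}\le J^*_{T'}+2BT'/(R+1)$, which yields the bound on $\Gamma$. ∎

## IV. Limits of terminal ingredients

The packing number appears in Theorem 1 but not in Theorem 2. We now show that no design without a reserve can avoid it.

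The reason is that the optimizer treats its terminal state as certain. We construct problems in which every terminal state contains a guess about unseen data, and the cheapest way to reach that state begins by betting on the guess.

### A. General state spaces

**Theorem 3 (Lower bound).** Let $(\mathbb X,d)$ be any bounded metric space, $\delta>0$, and $Q$ an integer with $2\le Q\le N-1$. Consider designs with horizon $N$ and no reserve, and problems satisfying Assumption 1 with $M=1$.

(a) If $K(\delta)\ge4Q$, every deterministic design has $\Gamma\ge\delta(Q-1)/(4N)$ on some problem.

(b) If $K(\delta)\ge Q^3$, there is a random problem on which every design has expected gap at least $\delta(Q-2)/(8N)$. This includes randomized designs that know the distribution of the data.

*Proof.* Take $q=2$ in (a) and $q=Q$ in (b).

*Step 1: a finite problem.* Let $S=\mathbb I_1^Q\times\mathbb I_1^q\times\mathbb I_1^q$. A state $(k,i,g)$ consists of a ticket $(k,i)$, which bets on outcome $i$ in round $k$, and a guess $g$. Time is divided into periods of length $2N$, each with its own outcomes $w_1,\dots,w_Q\in\mathbb I_1^q$. We count $t$ from the start of the period.

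The cost $c_t$ of a transition $(k,i,g)\to(k',i',g')$ is $2$, with the following exceptions, where $j\in\mathbb I_1^Q$. If two exceptions apply, the lower cost is used.

- *Purchase $j$.* At $t=j-1$, a transition with $k'=j$ costs $\sigma_j:=2-1/j$.
- *Holding.* For $t\in\mathbb I_1^{N-2}$, keeping the state is free.
- *Settlement $j$.* At $t=N-2+j$, a transition is free if two conditions hold. The first is that $j=1$ or $g=w_{j-1}$. The second is that $g'=i$ if $k=j$, and $(k',i')=(k,i)$ if $k\ne j$.
- *End of the period.* For $t\ge N-1+Q$, every transition is free.

The window at time $j-1$ ends with settlement $j$. It reveals $w_1,\dots,w_{j-1}$ but not $w_j$.

*Step 2: every plan begins with a purchase.* Let $t=j-1$. Suppose that $j=1$, or that the state is $(j-1,i,g)$ with $i\ne w_{j-1}$. We claim that every cheapest $N$-step path begins with purchase $j$.

Any endpoint $(k',i',g')$ can be reached at cost $\sigma_j$. Buy the ticket $(j,g')$ and hold it. In each settlement $r<j$, keep the ticket and set the guess to $w_r$. Settlement $j$ then leads to the endpoint for free.

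Every nonzero transition cost in the window, other than purchase $j$, exceeds $\sigma_j$. It remains to exclude a free path. For $j=1$, no first step is free. For $j\ge2$, a free path keeps the ticket $(j-1,i)$ until settlement $j-1$, which sets the guess to $i$. Since $i\ne w_{j-1}$, settlement $j$ is not free. This proves the claim.

*Step 3: embedding.* Identify $S$ with a subset of $\mathbb X$ whose pairwise distances exceed $\delta$. Let $x(0)\in S$, $\mathbb U=\mathbb X$, $f_t(x,u)=u$, and
$$\ell_t(x,u)=\min_{a,b\in S}\Big[d(x,a)+\tfrac\delta2c_t(a,b)+d(b,u)\Big].$$
This cost is bounded, satisfies (2), and equals $\frac\delta2c_t$ on $S\times S$.

Consider a trajectory $(x_k)$ with minimizing pairs $(a_k,b_k)$, and an intermediate index $k$. If $a_k\ne b_{k-1}$, replacing both $x_k$ and $a_k$ by $b_{k-1}$ saves more than $\delta$ in distance and adds at most $\delta$ in transition cost. If $a_k=b_{k-1}\ne x_k$, replacing $x_k$ by $a_k$ also gives a strict saving.

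Thus the minimization defining $D_{s,t}$ reduces to finitely many trajectories, and Assumption 1 holds. Moreover, on a cheapest trajectory, $x_k=a_k=b_{k-1}$ at all intermediate indices. If the initial state lies in $S$, the same comparison shows that it equals the first $a_k$. Such a trajectory therefore coincides with a cheapest path of the finite problem, except possibly at its last point. The closed loop stays in $S$, and Step 2 applies to its plans.

*Step 4: counting.* Measure costs in units of $\delta/2$. With all data known, a period costs at most $1$: buy the ticket $(1,w_1)$, keep it, and always guess correctly.

For (a), choose $w_j$ different from the outcome on the ticket bought at time $j-1$. This is consistent because the design has not yet seen $w_j$. The design makes $Q$ purchases per period, each costing at least $1$. Hence $\Gamma\ge\frac\delta2\cdot\frac{Q-1}{2N}$.

For (b), draw all outcomes independently and uniformly. Each ticket loses with conditional probability $1-1/Q$. The expected number of purchases per period is thus at least
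$$\sum_{j=0}^{Q-1}(1-1/Q)^j\ge Q(1-e^{-1})\ge Q/2.$$
The expected gap is at least $\frac\delta2\cdot\frac{Q/2-1}{2N}$. ∎

### B. The required horizon

Fix $(\mathbb X,d)$ and $M$. Let $\Gamma_N$ be the infimum, over deterministic designs with horizon $N$ and no reserve, of the worst gap over all problems satisfying Assumption 1. Let $N(\varepsilon)$ be the least $N\ge3$ with $\Gamma_N\le\varepsilon$, or $\infty$ if there is none.

**Corollary 1 (Required horizon).** For every $\varepsilon>0$,
$$\frac{K(13\varepsilon)}4\;\le\;N(\varepsilon)\;\le\;2M+1+\frac{40B}{\varepsilon}K(\varepsilon/4).\tag{4}$$
Moreover:

(i) $\Gamma_N\to0$ if and only if $(\mathbb X,d)$ is totally bounded.

(ii) If $\mathbb X\subset\mathbb R^n$ is bounded with nonempty interior and $d(x,x')=L|x-x'|$, then $c\,\varepsilon^{-n}\le N(\varepsilon)\le C\varepsilon^{-n-1}$ for small $\varepsilon$, with $c,C>0$ independent of $\varepsilon$.

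(iii) If $\mathbb X$ has $K\ge8$ points and the discrete metric, and $N\ge\max\{K,2M\}$, then $BK/(44N)\le\Gamma_N\le10BK/N$.

*Proof.* Assumption 1 for $M=1$ implies it for every $M$. If $3\le N\le K(\delta)/4+1$, Theorem 3(a) with $Q=N-1$ gives $\Gamma_N\ge\delta/12$. Taking $\delta=13\varepsilon$ proves the lower bound in (4). Taking $\delta$ with $K(\delta)=\infty$ proves necessity in (i).

The proof of Theorem 1 allows any point of $\mathbb X$ in place of $\bar x(m)$. With $\delta=\varepsilon/4$, it gives the upper bound in (4) and sufficiency in (i). Part (ii) follows because $K(\delta)$ has order $\delta^{-n}$.

For (iii), let $\delta\to0$ in Theorem 1. In Theorem 3(a), let $\delta\uparrow B$ and take $Q=\lfloor K/4\rfloor$, for which $Q-1\ge K/11$. ∎

Randomization and statistical knowledge do not remove the obstruction. By Theorem 3(b), the expected gap can be at least $\delta/32$ whenever $4\le N\le K(\delta)^{1/3}+1$.

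### C. Linear programs

The preceding construction is nonconvex. In a convex problem, such as the energy example of [4], a design might hedge by choosing an interior terminal state. The next result shows that hedging does not suffice.

**Theorem 4 (Lower bound for linear programs).** There is an absolute constant $C$ with the following property. For every $N\ge57$, every deterministic design with horizon $N$ and no reserve has $\Gamma\ge1$ on some problem in which:

- the dynamics are linear and time invariant, and the stage costs are convex and piecewise linear;
- $\mathbb X$ is a polytope of dimension at most $C\log N$, and $\mathbb U$ is a polyhedron of dimension $O(N^2)$;
- Assumption 1 holds with $M=1$, a metric induced by a norm, and $B\le1116$.

*Proof.* Let $Q=N-1$. The tickets are now $a=(j,i)$, with round $j\in\mathbb I_1^Q$ and $i\in\{-1,0,1\}$.

*Step 1: storing the tickets in few dimensions.* We construct points $\theta_a$ in dimension $O(\log N)$ and affine functions $\zeta_a$ such that
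$$\zeta_a(\theta_a)=1,\qquad-0.01\le\zeta_a(\theta_b)\le0\quad(b\ne a).\tag{5}$$
In addition, $\zeta_a(\theta_b)=0$ if $b\ne a$ and their rounds differ by at most one.

Let $\nu=1/400$. Two independent normalized random sign vectors in $\mathbb R^p$ have an inner product larger than $\nu$ in modulus with probability at most $2e^{-p\nu^2/2}$, by Hoeffding's inequality. For $p>4\nu^{-2}\ln Q$, a union bound gives unit vectors $v_1,\dots,v_Q$ with $|\langle v_j,v_k\rangle|\le\nu$ for $j\ne k$. With $e_0,e_1,e_2$ the standard basis of $\mathbb R^3$, set
$$\theta_{j,i}=v_j\otimes e_{j\bmod3}\otimes e_{i+1}.$$
For $a=(j,i)$, let $\mathcal N_j$ be the set of tickets whose round differs from $j$ by at most one, and define
$$\zeta_a(z)=\langle\theta_a,z\rangle-2\nu\Big(1-\sum_{c\in\mathcal N_j}\langle\theta_c,z\rangle\Big).$$
The points indexed by $\mathcal N_j$ are orthonormal, which gives the exact values. At any other $\theta_b$, the sum has at most one nonzero term, of modulus at most $\nu$. Hence $\zeta_a(\theta_b)\in[-4\nu,0]$.

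*Step 2: the problem.* The state is $(z,g)\in Z\times[-1,1]$, where $Z=\operatorname{conv}\{\theta_a\}$. The input consists of the next guess $g^+$ and amounts $u_{ab}\ge0$ converted from ticket $a$ into ticket $b$, with $a=b$ allowed:
$$z^+=z+\sum_{a,b}u_{ab}(\theta_b-\theta_a).$$
Periods again have length $2N$, with outcomes $w_j\in\{-1,1\}$ and $w_1=-1$. Put $t_j=N-2+j$. A conversion costs $100$ per unit, with two exceptions:

- At $t=j-1$, for $j\in\mathbb I_2^Q$, conversion from round $j-1$ into round $j$ costs $4$.
- At $t=t_j$, for $j\in\mathbb I_1^Q$, conversion from round $j$ into any ticket costs $1$.

Let $A_{\pm1}(g)=(\pm g)_+$ and $A_0(g)=1-|g|$. These weights are nonnegative and sum to one. Define
$$h_j(z,g)=|g|+\sum_i\big(\zeta_{j,i}(z)-A_i(g)\big)_+.$$
This function is convex and is 3-Lipschitz in $g$, because it equals
$$\max\{\zeta_{j,1}(z),g,0\}+\max\{\zeta_{j,-1}(z),-g,0\}+\big(\zeta_{j,0}(z)+|g|-1\big)_+.$$
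For each $j\in\mathbb I_1^Q$, add the charges
$$6h_j(z,g^+)+\Big(\sum_i\zeta_{j,i}(z)-\sum_{a,b}u_{ab}\Big)_+\ \text{ at time }t_j,\qquad18|g-w_j|\ \text{ at time }t_j+1.$$
The Lipschitz bound on $h_j$ gives
$$6h_j(z,g)+18|g-w_j|\ge6h_j(z,w_j)\ge6+6\sum_{i\ne w_j}\zeta_{j,i}(z)_+.\tag{6}$$

Let $\|\cdot\|$ be the norm with unit ball $Z-Z$ on the span of that set. It is the least total amount of conversion that produces a given displacement. An input can be adapted to new endpoints by adding conversions, and each $\zeta_a$ is 1.01-Lipschitz. For the costs defined so far, $D_{t,t+1}$ is therefore 122-Lipschitz in each endpoint with respect to $\|z\|+|g|$.

Finally, add $250\|z^+-\theta_{1,1}\|$ at $t=0$. Since $250>2\cdot122$, every plan computed at $t=0$ has $z(1)=\theta_{1,1}$. The steering problems are linear programs with nonnegative costs, so their minima are attained. Assumption 1 holds with $d=372(\|z-z'\|+|g-g'|)$, whose diameter is at most $1116$.

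*Step 3: every plan buys losing tickets.* Let $j\in\mathbb I_2^Q$ and $t=j-1$. Suppose that $z(t)$ is a convex combination $\sum_{i\ne w_{j-1}}\lambda_i\theta_{j-1,i}$, as it is for $j=2$. The plan ends at time $t_j+1$ in some state $(y,g)$. Choose the still unseen outcome $w_j$ so that $w_jg\le0$, and hence $A_{w_j}(g)=0$. We claim that the first step costs $4$ and leads into $\operatorname{conv}\{\theta_{j,i}:i\ne w_j\}$.

Put $\beta=6(j-1)+6|g|$. One candidate converts everything into $\sum_iA_i(g)\theta_{j,i}$ at time $t$, guesses $w_1,\dots,w_{j-1}$ correctly, and converts its unit holding into $y$ at time $t_j$. By Step 1, it costs $\beta+5$.

Now consider any trajectory with the same endpoints. Call a conversion *regular* if it occurs at time $t$ and goes from a ticket $(j-1,i)$ with $i\ne w_{j-1}$ into round $j$. For these two values of $i$, let $r_i$ be $\lambda_i$ minus the amount regularly converted out of $(j-1,i)$. Let $\alpha_i\ge0$ be the amount regularly converted into $(j,i)$, so that
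$$\alpha:=\sum_i\alpha_i=1-\sum_ir_i.$$
Let $P$ be the total price paid for all other conversions before time $t_j$.

The regular conversions alone give $\zeta_{j-1,i}=r_i$ and $\zeta_{j,i}=\alpha_i$. By (5), a unit conversion lowers $\zeta_c$ by at most $1.01$ if its source is $c$, and by at most $0.01$ otherwise. All prices are at least $1$. Before $t_{j-1}$, every nonregular conversion out of a losing ticket of round $j-1$ has price $100$. Before $t_j$, every conversion out of round $j$ has price at least $4$. Consequently,
$$\zeta_{j-1,i}(z(t_{j-1}))\ge r_i-0.02P\qquad(i\ne w_{j-1}),$$
$$\Big(\zeta_{j,w_j}+\sum_i\zeta_{j,i}\Big)(z(t_j))\ge\alpha_{w_j}+\alpha-0.51P.$$

At time $t_j$, the conversion prices and the charge involving $\sum u_{ab}$ add up to at least $\sum_i\zeta_{j,i}(z(t_j))$. Also, $6h_j(z(t_j),g)\ge6|g|+\zeta_{j,w_j}(z(t_j))$. Applying (6) to rounds $1,\dots,j-1$, we find that the total cost is at least
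$$\beta+4\alpha+P+6\sum_i(r_i-0.02P)_++\alpha_{w_j}+\alpha-0.51P\;\ge\;\beta+5+\sum_i|r_i|+\alpha_{w_j}+\frac P4.$$
The plan costs at most $\beta+5$. It therefore has $r_i=0$, $\alpha_{w_j}=0$ and $P=0$, which proves the claim.

*Step 4: counting.* By induction on $j$ and (6), the closed loop pays at least $4(Q-1)+6Q$ per period. With all data known, one can move to $\theta_{1,1}$, buy $\theta_{2,w_2}$, keep it, and always guess correctly. This costs at most $100+4+1+6Q$. Hence $\Gamma\ge(4N-113)/(2N)\ge1$. ∎

For a norm in dimension $n$, a volume comparison gives $K(\delta)\le(1+2B/\delta)^n$. Theorems 1 and 4 thus show that, in this class of linear programs, the horizon needed by deterministic designs to guarantee $\Gamma<1$ is $e^{\Theta(n)}$, among horizons $N\ge57$. The reserve needed in Theorem 2 is independent of $n$.

## V. Example

The problems in Section IV depend on the horizon. We now give one system on which all horizons fail. Consider
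$$x^+=3x+v-w_t,\qquad x\in[-1,1],\qquad b\in\{0,1\},\qquad|v|\le6b,$$
with input $(v,b)$ and stage cost $b+\eta|v|$, where $\eta>0$. The forecast signal $w_t$ takes the values $\pm2$ independently with equal probability. A step with $b=1$ is an *actuation*.

Any two states can be joined in one step. Assumption 1 thus holds with $M=1$, the discrete metric and $B=1+6\eta$. In this metric the interval is not totally bounded.

**Theorem 5 (Exact value of the reserve).** For this system, $J_T^*\le1+6\eta$ for all $T$. For every $N\ge1$ and $R\ge0$, every design, randomized or not, satisfies
$$\liminf_{T\to\infty}\frac1T\sum_{t=0}^{T-1}b(t)\ge\frac1{R+2}\qquad\text{almost surely.}$$
For every $N$ and $R$, some deterministic design attains this frequency.

*Proof.* Fix two endpoints. The backward recursion $x_k=(x_{k+1}+w_k)/3$ stays in $[-1,1]$. The endpoints can therefore be joined by one initial correction $v^*$, with $|v^*|\le6$, followed by zero inputs. This bounds $J_T^*$.

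Every input sequence joining the same endpoints satisfies $\sum_k3^{-k}v_k=v^*$, with $k$ counted from the first step. Hence $\sum_k|v_k|\ge|v^*|$, with equality only if $v_k=0$ for all $k\ge1$. If $v^*\ne0$, at least one actuation is needed. It follows that a cheapest trajectory can actuate only in its first step. In particular, $b(t)=0$ implies that the uncontrolled trajectory from $x(t)$ is admissible for $N$ steps.

An uncontrolled step is admissible only if $x\in[1/3,1]$ and $w=2$, or $x\in[-1,-1/3]$ and $w=-2$. Each state is thus compatible with at most one signal sequence of any given length.

Let $\tau$ be an actuation time, and suppose that the next $k\ge1$ steps contain no actuation. Then $x(\tau+1)$ is compatible with $w_{\tau+1},\dots,w_{\tau+k+N-1}$. Of these values, $(k-R)_+$ are unknown at time $\tau$. The conditional probability of this event is therefore at most $2^{-(k-R)_+}$. So the waiting times between actuations have bounded conditional variance and conditional mean at most
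$$\sum_{k\ge0}2^{-(k-R)_+}=R+2.$$
By the same argument, a first actuation occurs almost surely. The strong law for martingale differences gives the lower bound.

To attain it, use the endpoint of the uncontrolled trajectory as center whenever that trajectory is admissible for $N$ steps. Otherwise, run the backward recursion from the state $1$ at time $t+N+R$, and use its value at time $t+N$.

After an actuation at time $\tau$, the uncontrolled trajectory then reaches $1$ at time $\tau+N+R$. It stays there until the first index $k^*\ge\tau+N+R$ with $w_{k^*}=-2$. The next actuation occurs at time $k^*-N+1$. These waiting times depend on disjoint parts of the signal, and they are independent and identically distributed with mean $R+2$. ∎

For $N=1$ and $R=0$, the attaining design is a simple policy: do nothing if possible, and otherwise steer to $x=1$. It actuates half of the time. Without a reserve, no terminal ingredients at any horizon actuate less often, although the optimal average cost is zero.

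For a fixed forecast length $F=N+R$, the least frequency is $1/(F-N+2)$. Each step added to the horizon therefore cancels the benefit of one step of forecast. The example also shows that the order $1/R$ in Theorem 2 cannot be improved.

## VI. Conclusion

Under Assumption 1, and with a horizon that covers the whole forecast, terminal ingredients can guarantee near-optimal average cost exactly when the state space is totally bounded in the steering metric. The worst-case horizon is governed by packing numbers. For deterministic designs it is exponential in the state dimension, even for linear programs. Using a reserve of $R$ forecast steps to improve the guiding trajectory preserves the policy bound and gives a gap of order $1/R$ in any dimension.

The bounds match up to constants for finite state spaces with the discrete metric. In Euclidean spaces a factor $1/\varepsilon$ remains between them. It also remains open what rate is optimal for convex problems in fixed dimension, and whether Theorem 1 can be combined with the exact policy bound without a reserve.
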